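\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\HH}{\mathcal{H}}

\title{Sharp D-Stability Conditions for Non-Square Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns non-square matrices with $m$ rows whose columns are divided among $m$ control loops. Such a matrix is known to be D-stable if all its squared matrices, formed by taking one column per loop, are Volterra-Lyapunov stable. We first replace this hypothesis by a half-plane condition, which is strictly weaker for $m\ge3$. The new condition is optimal among matrix classes that contain the Volterra-Lyapunov stable matrices and are closed under principal submatrices and block triangular composition. We then give necessary and sufficient conditions. For $m\le3$ they are explicit inequalities in the minors of the squared matrices. For every $m\ge4$, D-stability is decided by the configurations with at most $2m-3$ columns, and this number cannot be lowered.
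\end{abstract}

\section{INTRODUCTION}

Models in economics, ecology and control often have to remain stable when their components run at unknown relative speeds. This requirement leads to D-stable matrices, and to the Volterra-Lyapunov stable matrices that provide the usual certificate for them \cite{BBP,Cross,Johnson,Kushel}.

In process control, the speeds are the gains of separate integral loops, which may be retuned or taken out of service \cite{CM}. For square plants, Casasanta and Simpson-Porco \cite{CS} recently characterized robust D-stability by Lyapunov conditions and applied the result to such controllers.

A plant with redundant actuators has a non-square gain matrix, and one loop may drive several inputs \cite{SZCS}. Su \cite{Su} showed that this matrix is D-stable if its squared matrices share a diagonal Lyapunov solution. Tong and Su \cite{TS24} proved that a separate solution for each squared matrix suffices. Their later paper \cite{TS26} has the same main theorem, and both papers ask for necessary and sufficient conditions.

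This study makes two contributions. The first is the optimal form of the Tong--Su theorem. Theorem~\ref{thm:suff} replaces Volterra-Lyapunov stability by a half-plane condition, which has to be imposed only on the loops with redundant inputs. For a matrix with $m$ rows, the hypothesis is strictly weaker when $m\ge3$, and it covers an open set of new matrices when $m\ge6$. Theorem~\ref{thm:opt} shows that no larger class of square matrices can be used, provided that the class is closed under principal submatrices and block triangular composition.

The second contribution is a necessary and sufficient condition, Theorem~\ref{thm:exact}. Once the squared matrices and their principal submatrices are D-stable, inputs need to be mixed only in pairs, and only in loops that are infinitely fast. For $m\le3$ no mixing has to be tested, which answers the question of \cite{TS24,TS26} in closed form. For $m\ge4$ it suffices to test configurations with at most $2m-3$ columns, and Theorem~\ref{thm:sharp} shows that this number is exact. The general criterion contains the square D-stability problem, as any exact criterion must, and we do not claim that it gives an efficient algorithm.

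Several tools come from earlier work. The half-plane property of polynomials is studied in \cite{COSW}, and for determinants it is a half-plane version of Doyle's structured singular value condition \cite{Doyle}. Example~\ref{ex:six} is a counterpart of the known gap between that condition and diagonal scaling for real matrices with six blocks \cite{Troeng}. The reduction to two columns per loop, which alone gives the bound $2m$, follows the idea of the edge theorems \cite{BHH,WWY}. The further reduction to infinitely fast loops and the two optimality constructions are, to our knowledge, new.

\section{SQUARED MATRICES AND DECENTRALIZED STABILITY OF NON-SQUARE SYSTEMS}

We call a real square matrix \emph{stable} if all its eigenvalues have positive real part, and a \emph{P-matrix} if all its principal minors are positive. We write $[m]=\{1,\dots,m\}$, $\be_j$ for the coordinate vectors, $M[J]$ for a principal submatrix, and $M/M[F]$ for a Schur complement. The empty determinant is $1$.

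Let the columns of $A\in\mathbb{R}^{m\times n}$ be divided into $m$ nonempty groups,
\[
A=[\,\ba_{1,1},\dots,\ba_{1,p_1}\mid\cdots\mid\ba_{m,1},\dots,\ba_{m,p_m}\,],\qquad n=p_1+\dots+p_m.
\]
Group $j$ belongs to loop $j$ and is paired with row $j$. The case $n=m$ is allowed. Let $K\in\mathbb{R}^{n\times m}$ be block diagonal with nonnegative blocks $(k_{j,1},\dots,k_{j,p_j})^T$, and let $E=\diag(\varepsilon_{j,r})\ge0$. Loop $j$ is \emph{in service} if some $\varepsilon_{j,r}$ is positive. We use the definition of \cite{TS24}, in which loops out of service are deleted; see \cite[Note~1]{TS26}.

\begin{definition}\label{def:D}
The matrix $A$ is \emph{D-stable} if there is a $K$ such that, for every $E$, each principal submatrix of $AEK$ indexed by loops in service is stable.
\end{definition}

Taking $E$ with a single positive entry shows that all $k_{j,r}$ must be positive. The \emph{gains} $w_{j,r}=\varepsilon_{j,r}k_{j,r}$ then take all nonnegative values, so the choice of $K$ does not matter. For $w\ge0$, let $J(w)$ be the set of groups with a positive gain, and put
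\[
A(w)=\Big[\sum_{r}w_{1,r}\ba_{1,r},\ \dots,\ \sum_{r}w_{m,r}\ba_{m,r}\Big],\qquad A_w=A(w)[J(w)].
\]
Then $A$ is D-stable if and only if $A_w$ is stable for every nonzero $w\ge0$. The columns of $A(w)$ outside $J(w)$ vanish, so $A(w)$ and $A_w$ have the same nonzero eigenvalues.

\begin{definition}
A \emph{squared matrix} of $A$ is an $m\times m$ matrix whose $j$-th column is taken from group $j$, for each $j$. A \emph{configuration} of $A$ is obtained by keeping a nonempty set of columns, with their grouping, and deleting the rows of the groups that become empty.
\end{definition}

Every configuration of a D-stable matrix is D-stable. Next, we recall two classes of square matrices.

\begin{definition}
A real square matrix $M$ is
\begin{enumerate}
\item[(1)] \emph{totally stable} if $M[J]D$ is stable for every nonempty $J$ and every diagonal $D>0$;
\item[(2)] \emph{Volterra-Lyapunov stable} if $MD+DM^T$ is positive definite for some diagonal $D>0$.
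\end{enumerate}
\end{definition}

For $n=m$, Definition~\ref{def:D} is total stability. The theorem of \cite{TS24} says that $A$ is D-stable if every squared matrix is Volterra-Lyapunov stable. Our condition lies between (1) and (2). For $R,J\subseteq[m]$, put
\begin{gather*}
f_{M,J}(z)=\det\big(M[J]+\diag(z_j)_{j\in J}\big),\\
\Omega_R=\{z\in\mathbb{C}^m:\ \re z_j>0\text{ for }j\in R,\quad z_j\in\ii(0,\infty)\text{ for }j\notin R\}.
\end{gather*}

\begin{definition}
The class $\HH_R$ consists of the totally stable $M\in\mathbb{R}^{m\times m}$ such that no $f_{M,J}$ vanishes on $\Omega_R$. We write $\HH$ for the union of the classes $\HH_{[m]}\subseteq\mathbb{R}^{m\times m}$ over all $m$.
\end{definition}

The first lemma adapts standard facts on P-matrices \cite{JT} and square D-stability \cite{Kushel}. We say that $A$ has the \emph{P-property} if all its squared matrices are P-matrices.

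\begin{lemma}\label{lem:basic}
If $A$ has the P-property, then every $A_w$ is a P-matrix. Moreover, $A$ is D-stable if and only if it has the P-property and no $A(w)$ has the eigenvalue $-\ii$. In particular, $M$ is totally stable if and only if it is a P-matrix and no $f_{M,J}$ vanishes on $\Omega_\emptyset$.
\end{lemma}

\begin{proof}
By multilinearity, a principal minor of $A_w$ is a nontrivial nonnegative combination of principal minors of squared matrices. This gives the first claim. The conditions in the second claim are necessary, since a real stable matrix has positive determinant and no imaginary eigenvalue.

Suppose that they hold. By scaling and conjugation, no $A_w$ has an eigenvalue on the imaginary axis. The gains with $J(w)=J$ form a convex set, so it suffices to find one stable $A_w$ for each $J$. We use induction on $|J|$, the case $|J|=1$ being clear. Multiply the gains of one group by $\delta\downarrow0$. Then $|J|-1$ eigenvalues tend to those of a stable matrix, and one tends to zero. For small $\delta$ the latter is real, and it is positive because the determinant is. The last claim is the case $n=m$.
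\end{proof}

P-matrices of order at most two are totally stable, by the signs of the trace and determinant. For order three we need the following form of Cain's criterion.

\begin{lemma}[\cite{Cain}]\label{lem:cain}
Let $N=(n_{jl})$ be a $3\times3$ P-matrix, let $\Delta_j=\det N[[3]\setminus\{j\}]$, and put
\[
\kappa(N)=\sum_{j=1}^3\sqrt{n_{jj}\Delta_j}-\sqrt{\det N}.
\]
Then $N$ is totally stable if and only if $\kappa(N)>0$. Also, $\kappa(N)\ge0$ if and only if no $ND$, with $D>0$ diagonal, has an eigenvalue with negative real part.
\end{lemma}

\begin{proof}
Write $\det(sI+ND)=s^3+c_1s^2+c_2s+c_3$, where all $c_j>0$. By the Routh--Hurwitz test, $ND$ is stable exactly when $c_1c_2>c_3$, and has no eigenvalue with negative real part exactly when $c_1c_2\ge c_3$. Now
$c_1c_2/c_3=(\sum n_{jj}d_j)(\sum\Delta_j/d_j)/\det N$.
By the Cauchy--Schwarz inequality, this has the attained minimum $(\sum\sqrt{n_{jj}\Delta_j})^2/\det N$.
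\end{proof}

We now give two properties of $\HH_R$. For $x\in\mathbb{C}^m$, write $\rho_j(x)=\re\big(\bar x_j(Mx)_j\big)$.

\begin{lemma}\label{lem:VL}
If
\begin{equation}\label{eq:sign}
\max_j\rho_j(x)>0\qquad\text{for every nonzero }x\in\mathbb{C}^m,
\end{equation}
then $M\in\HH_R$ for every $R$. Every Volterra-Lyapunov stable matrix satisfies \eqref{eq:sign}.
\end{lemma}

\begin{proof}
Suppose that $f_{M,J}(z)=0$ with all $\re z_j\ge0$. A null vector, extended by zeros outside $J$, has $\rho_j(x)=-|x_j|^2\re z_j\le0$ for all $j$, contrary to \eqref{eq:sign}. Thus no such zero exists. Taking $z=(t,\dots,t)$ with $0\le t<\infty$ shows that $M$ is a P-matrix, and Lemma~\ref{lem:basic} gives $M\in\HH_R$. If $MD+DM^T$ is positive definite, so is $D^{-1}M+M^TD^{-1}$. Hence
\begin{equation}\label{eq:VL}
\sum_j\rho_j(x)/d_j>0\qquad(x\ne0),
\end{equation}
which implies \eqref{eq:sign}.
\end{proof}

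\begin{lemma}\label{lem:convex}
Let $M_0,M_1\in\HH_R$ agree outside column $j$, where $j\in R$. Then $M_t=(1-t)M_0+tM_1$ belongs to $\HH_R$ for $0\le t\le1$.
\end{lemma}

\begin{proof}
The principal minors of $M_t$ are affine in $t$, so $M_t$ is a P-matrix. By Lemma~\ref{lem:basic}, it remains to show that $f_{M_t,J}\ne0$ on $\Omega_R\cup\Omega_\emptyset$. This is immediate if $j\notin J$. If $j\in J$, the polynomial $g=f_{M_t,J\setminus\{j\}}$ is independent of $t$ and has no zero on $\Omega_R\cup\Omega_\emptyset$. Expansion along column $j$ gives
\[
f_{M_t,J}=g\cdot(z_j+h_t),\qquad h_t=(1-t)h_0+th_1,
\]
where $h_0,h_1$ do not depend on $z_j$ and are continuous wherever $g\ne0$.

On $\Omega_R$, the variable $z_j$ ranges over the open right half-plane. Therefore $\re h_0\ge0$ and $\re h_1\ge0$ there, and $z_j+h_t\ne0$.

The set $\Omega_\emptyset$ lies in the closure of $\Omega_R$, so these two inequalities also hold on $\Omega_\emptyset$. On that set, total stability of $M_0$ and $M_1$ excludes values in $-\ii(0,\infty)$. Thus $h_0$ and $h_1$ lie in the convex set $\{h:\re h>0\}\cup\ii[0,\infty)$. So does $h_t$, and again $z_j+h_t\ne0$.
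\end{proof}

For the exact criterion we need the matrices that govern the slow loops $S$ when the loops $F$ become infinitely fast.

\begin{definition}\label{def:red}
Let $A$ have the P-property, and let $J(w)$ be the disjoint union of $F$ and $S\ne\emptyset$. Suppose that $w$ has at most two positive gains in each group of $F$ and exactly one in each group of $S$. Then $A_w/A_w[F]$ is a \emph{reduced matrix} of $A$, of order $|S|$. It is \emph{proper} if $F\ne\emptyset$.
\end{definition}

Reduced matrices are P-matrices, since their principal minors are ratios of principal minors of $A_w$. When $F=\emptyset$, the reduced matrix has the form $M[S]D$ with $M$ a squared matrix and $D>0$ diagonal.

\begin{lemma}\label{lem:red}
Let $A$ have the P-property, and let $\lambda$ be a non-real eigenvalue of some $A(w)$.
\begin{enumerate}
\item[(a)] Either $\lambda$ is an eigenvalue of a reduced matrix with $F=\emptyset$, or every complex number close enough to $\lambda$ is an eigenvalue of some $A(w')$.
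\item[(b)] In both cases, $\lambda$ is an eigenvalue of a reduced matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:red}.
\end{proof}

\subsection{Illustrative Examples}

The first two examples separate $\HH$ from the Volterra-Lyapunov class, using the dual certificates of \cite{BBP}. The third shows that total stability of the squared matrices is not enough.

\begin{example}\label{ex:three}
Let
\[
M=\begin{bmatrix}1&-2&0\\4&1&2\\2&0&1\end{bmatrix},\qquad
X=\begin{bmatrix}2&1&-3\\1&2&-3\\-3&-3&6\end{bmatrix}.
\]
The principal minors of $M$ are $1,1,1;\ 9,1,1;\ 1$. Hence $\kappa(M)=4$ and $M$ is totally stable. All entries of $M+M^T$ equal $2$, so this matrix is positive semidefinite. Thus $M[J]+\diag(z_j)$ has positive definite Hermitian part on $\Omega_{[3]}$, and $M\in\HH$.

On the other hand, $X$ is positive semidefinite and $MX$ has zero diagonal. So $\operatorname{tr}\big((D^{-1}M+M^TD^{-1})X\big)=0$ for every diagonal $D>0$, and $M$ is not Volterra-Lyapunov stable. The direct sum $M\oplus I$ gives such an example in every order $m\ge3$.
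\end{example}

\begin{example}\label{ex:six}
Let $(P\xi)_a=\xi_{a+1}$, with indices modulo $3$, and put
\[
M=\begin{bmatrix}2I+P+P^2&-2I-P\\P^2-2P&I\end{bmatrix}\in\mathbb{R}^{6\times6}.
\]
For $x=(\xi,\zeta)$ we have $\sum_j\rho_j(x)=\|\zeta-(I+P)\xi\|^2$. If $\zeta=(I+P)\xi$, then $Mx=(-2P\xi,(I-P+P^2)\xi)$. With $G_{ab}=\re(\bar\xi_a\xi_b)$, this gives
\begin{equation}\label{eq:six}
\rho_a=-2G_{a,a+1},\qquad \rho_{3+a}=G_{aa}-G_{a+1,a+1}+G_{a,a+2}+G_{a+1,a+2}.
\end{equation}
Suppose that all $\rho_j(x)\le0$. Then they all vanish, $\zeta=(I+P)\xi$, and \eqref{eq:six} makes $G$ a multiple of $I_3$. Since $G$ has rank at most two, $x=0$. Hence $M$ satisfies \eqref{eq:sign}, which is an open condition by compactness of the unit sphere.

Now let $x^{(a)}=(\be_a,(I+P)\be_a)$. By \eqref{eq:six}, $\sum_{a=1}^3\rho_j(x^{(a)})=0$ for each $j$. For $M-\delta I$ with $\delta>0$, all six sums are negative, which rules out \eqref{eq:VL}. Therefore, for small $\delta$, all matrices near $(M-\delta I)\oplus I_{m-6}$ satisfy \eqref{eq:sign} and none is Volterra-Lyapunov stable.

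Repeat the $j$-th column $p_j$ times and perturb. For every $m\ge6$ and all group sizes, this gives an open set of matrices $A$ whose squared matrices all lie in $\HH$, while none of them is Volterra-Lyapunov stable.
\end{example}

\begin{example}\label{ex:four}
Let
\[
A=\left[\begin{array}{r|rr|r|r}1&15&0&0&0\\-1&1&16&-1&-16\\0&0&-15&1&15\\0&0&-15&0&16\end{array}\right].
\]
One squared matrix is block triangular with P-matrices of order at most two on the diagonal. The other is block triangular with the blocks $[1]$ and a $3\times3$ P-matrix having $\kappa=23$. Both are totally stable. However, for $w=(1;\,t,4t;\,16;\,1)$,
\[
\det(sI+A(w))=s(s+1)(s+16)^2+5t\,(s+4)(13s^2-4s+208).
\]
For large $t$, two roots approach those of the last factor and so have positive real part. Thus $A$ is not D-stable.
\end{example}

\subsection{The Optimal Sufficient Condition}

\begin{theorem}\label{thm:suff}
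Let $R\subseteq[m]$ contain every $j$ with $p_j\ge2$. If every squared matrix of $A$ belongs to $\HH_R$, then $A$ is D-stable, and any $K$ with all $k_{j,r}>0$ may be used. Moreover, $A(w)\in\HH_R$ whenever $J(w)=[m]$.
\end{theorem}

\begin{proof}
Consider the matrices whose $j$-th column is a convex combination of group $j$ for $j\le l$, and a member of group $j$ for $j>l$. For $l=0$ they lie in $\HH_R$ by assumption. The step from $l-1$ to $l$ is trivial if $p_l=1$, and follows from Lemma~\ref{lem:convex} otherwise. Hence they lie in $\HH_R$ for $l=m$.

Positive scaling of the coordinates preserves $\Omega_R$, so positive scaling of the columns preserves $\HH_R$. Thus $A(w)\in\HH_R$ if $J(w)=[m]$. Every $A_{w'}$ is a principal submatrix of such a matrix, and is therefore stable.
\end{proof}

By Lemma~\ref{lem:VL}, this contains the theorem of \cite{TS24,TS26}. Repeating columns in Example~\ref{ex:three} shows that it is strictly stronger for every $m\ge3$ and all group sizes.

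To state the converse, consider classes of real square matrices of all orders. Call a class \emph{admissible} if every non-square matrix whose squared matrices lie in the class is D-stable. Call it \emph{hereditary} if it contains the principal submatrices of its members, and every matrix that is permutation similar to a block triangular matrix whose diagonal blocks are members. The P-matrices, the totally stable matrices and the Volterra-Lyapunov stable matrices are familiar hereditary classes.

\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item[(a)] Let $\emptyset\ne R\subseteq[m]$ and $M\in\mathbb{R}^{m\times m}\setminus\HH_R$. There is a matrix $\hat A$ with $m+|R|$ rows, with two columns in each group of $R$ and one in every other group, that is not D-stable and has the following property. Each squared matrix is permutation similar to a block triangular matrix whose diagonal blocks are principal submatrices of $M$ or Volterra-Lyapunov stable matrices of order at most two.
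\item[(b)] $\HH$ is the largest admissible hereditary class that contains the Volterra-Lyapunov stable matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Add a row and a group $j'$ for each $j\in R$. Let $c=1+\sigma^2$, with $\sigma>0$ to be chosen. Group $j\in[m]$ contains the $j$-th column of $M$, extended by zeros. If $j\in R$, it also contains $\be_j+c\be_{j'}$. Group $j'$ consists of $\be_{j'}-\be_j$.

Take the squared matrix that uses the second column exactly for $j\in U\subseteq R$. Order its indices as the pairs $\{j,j'\}$ with $j\in U$, then $[m]\setminus U$, then the remaining $j'$. It is block upper triangular with diagonal blocks
\[
\begin{bmatrix}1&-1\\c&1\end{bmatrix},\qquad M[[m]\setminus U],\qquad[1].
\]
The first is Volterra-Lyapunov stable with $D=\diag(1,c)$.

Since $M$ is a configuration of $\hat A$, we are done if $M$ is not totally stable. Otherwise $f_{M,J}(z)=0$ for some $J$ and some $z\in\Omega_R$. Put $d_j=\im z_j$ for $j\in J\setminus R$. For $j\in J\cap R$, put
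\[
t_j=\tfrac12\re z_j>0,\qquad d_j=\im z_j+\sigma t_j,\qquad d_{j'}=\sigma,
\]
and choose $\sigma$ so large that all $d_j>0$. Give gain $1$ to the first column of each group in $J$. For $j\in J\cap R$, give gain $t_j$ to the second column and gain $1$ to group $j'$. All other gains are zero.

Let $D=\diag(d_l)_{l\in J(w)}$. In $\hat A_w+\ii D$, eliminate the primed indices, whose pivots are $1+\ii\sigma$. The Schur complement is $M[J]$ plus a diagonal matrix. The entry of the latter is $z_j$ for $j\in J\setminus R$, and for $j\in J\cap R$ it is
\[
\ii d_j+t_j+\frac{ct_j}{1+\ii\sigma}=\ii d_j+t_j(2-\ii\sigma)=z_j.
\]
So $\hat A_w+\ii D$ is singular, and $\hat A_wD^{-1}$ has the eigenvalue $-\ii$. This matrix is obtained by rescaling the gains, so $\hat A$ is not D-stable.

(b) The class $\HH$ is admissible by Theorem~\ref{thm:suff}, and it contains the Volterra-Lyapunov stable matrices by Lemma~\ref{lem:VL}. It is closed under principal submatrices by definition. For a block triangular matrix, each $f_{M,J}$ factors over the diagonal blocks, so $\HH$ is hereditary by Lemma~\ref{lem:basic}. If a class with these three properties contained some $M\notin\HH$, it would contain all squared matrices of the matrix $\hat A$ given by (a) with $R=[m]$. This contradicts admissibility.
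\end{proof}

\subsection{Necessary and Sufficient Conditions}

Theorem~\ref{thm:opt} concerns tests that examine each squared matrix separately and apply in all dimensions. To obtain an exact test, we allow a limited amount of mixing.

\begin{theorem}\label{thm:exact}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $A$ is D-stable.
\item[(b)] Every squared matrix is totally stable, and every configuration that has at most two columns in each group, and exactly one column in at least three groups, is D-stable.
\item[(c)] Every squared matrix is totally stable, and no proper reduced matrix of order at least three has an eigenvalue with negative real part.
\end{enumerate}
In particular, $A$ is D-stable if and only if all its configurations with at most $\max\{m,2m-3\}$ columns are D-stable.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Both (b) and (c) include the P-property, so the reduced matrices are defined.

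Assume (b), and let $N=A_w/A_w[F]$ be a proper reduced matrix with $|S|\ge3$. The columns with positive gain form a configuration as in (b). Hence $A_wD_\tau$ is stable for $D_\tau=\diag(\tau I_F,I_S)$ and all $\tau>0$. The polynomials $\det(A_w-\lambda D_\tau^{-1})$ thus have no zero with $\re\lambda<0$. As $\tau\to\infty$, they converge coefficientwise to the nonzero polynomial
\[
\det A_w[F]\cdot\det(N-\lambda I).
\]
By Hurwitz's theorem, it has no zero with $\re\lambda<0$ either. This proves (c).

Assume (c), and suppose that $A$ is not D-stable. By Lemma~\ref{lem:basic}, some $A(w)$ has the eigenvalue $-\ii$. Reduced matrices with $F=\emptyset$ are stable, so the second alternative of Lemma~\ref{lem:red}(a) holds. Hence some $A(w')$ has a non-real eigenvalue $\lambda$ with $\re\lambda<0$. By Lemma~\ref{lem:red}(b), $\lambda$ is an eigenvalue of a reduced matrix, which must be proper. It is an unstable P-matrix, so its order is at least three. This contradicts (c).

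Finally, squared matrices have $m$ columns, and the other configurations in (b) have at most $3+2(m-3)$.
\end{proof}

\begin{corollary}\label{cor:small}
\begin{enumerate}
\item[(a)] For $m\le2$, $A$ is D-stable if and only if it has the P-property.
\item[(b)] For $m=3$, $A$ is D-stable if and only if every squared matrix $M$ is a P-matrix with $\kappa(M)>0$.
\item[(c)] For $m=4$, $A$ is D-stable if and only if every squared matrix is totally stable and $\kappa(B/B[\{j\}])\ge0$ whenever $B$ is a convex combination of two squared matrices that agree outside column $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $m\le3$ there is no proper reduced matrix of order at least three. For $m=4$, these matrices are exactly the products $(B/B[\{j\}])D$, with $B$ as stated and $D>0$ diagonal. Apply Theorem~\ref{thm:exact}(c) and Lemma~\ref{lem:cain}.
\end{proof}

Example~\ref{ex:four} shows that the last condition in (c) cannot be dropped. In fact, the bound in Theorem~\ref{thm:exact} is attained for every $m\ge4$, even after small perturbations of the entries.

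\begin{theorem}\label{thm:sharp}
For every $m\ge4$ there is a nonempty open set of $m\times(2m-3)$ matrices, with three groups of size one and $m-3$ groups of size two, that are not D-stable although every configuration with fewer than $2m-3$ columns is D-stable.
\end{theorem}

\begin{proof}
The construction is given in Appendix~\ref{app:sharp}.
\end{proof}

Since $m<2m-3$ for $m\ge4$, total stability of all squared matrices characterizes D-stability of matrices with $m$ rows exactly when $m\le3$.

\section{CONCLUSION}

We have determined how far the Volterra-Lyapunov hypothesis on the squared matrices can be relaxed within hereditary classes: the answer is the half-plane class $\HH$. We have also characterized non-square D-stability by the squared matrices and the reduced matrices. The characterization is explicit for at most three loops. For $m\ge4$ loops, an instability can always be exhibited with at most $2m-3$ active inputs, and it may require all of them.

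All results are for a fixed grouping of the columns. Corollary~\ref{cor:small} tests any proposed grouping exactly when $m\le3$. Finding a feasible grouping without enumeration is a natural next problem.

\appendix

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

Call $w\ge0$ \emph{minimal} if $\lambda$ is an eigenvalue of $A(w)$ and $w$ has as few positive entries as possible subject to this. Fix a minimal $w$ and a group $j$. For $0\le\tau\le1$, let $L_\tau(\boldsymbol y)$ be the determinant of $A(\tau w)-\lambda I$ with column $j$ replaced by $\boldsymbol y$. This is a linear form in $\boldsymbol y$ that does not involve the gains of group $j$.

Use gains $u_r\ge0$ in group $j$ and $\tau w$ in the other groups. The resulting matrix has the eigenvalue $\lambda$ if and only if
\begin{equation}\label{eq:cone}
\sum_ru_rL_\tau(\ba_{j,r})=\lambda L_\tau(\be_j).
\end{equation}

\emph{Step 1: at most two positive gains per group.}
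The numbers $L_1(\ba_{j,r})$ with $w_{j,r}>0$ are linearly independent over $\mathbb{R}$. Otherwise we could move these gains along a real dependence, keeping \eqref{eq:cone} and nonnegativity, until one of them vanished. This would contradict minimality. Since $\mathbb{C}$ has real dimension two, each group has at most two positive gains. The argument applies to every minimal gain vector.

If no group has two, then $A_w$ is a reduced matrix with $F=\emptyset$, and both (a) and (b) hold. From now on, suppose that $w_{j,1},w_{j,2}>0$, and use only $u_1,u_2$ in \eqref{eq:cone}.

\emph{Step 2: proof of (a).}
At $\tau=1$, equation \eqref{eq:cone} is a nonsingular real $2\times2$ system with a positive solution. Its coefficients depend continuously on $\lambda$. It therefore has a positive solution for every nearby value of $\lambda$, which proves (a).

\emph{Step 3: loop $j$ can be made infinitely fast.}
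Keep $\lambda$ fixed, and let $T$ be the set of $\tau\in[0,1]$ for which \eqref{eq:cone} has a solution $u_1,u_2\ge0$. Then $1\in T$. Also $0\notin T$, because $L_0(\boldsymbol y)=(-\lambda)^{m-1}y_j$ and $\lambda$ is not real.

If $\tau\in T$, the corresponding gain vector has no more positive entries than $w$, so it is also minimal. Hence $u_1,u_2>0$, and $L_\tau(\ba_{j,1})$, $L_\tau(\ba_{j,2})$ are independent over $\mathbb{R}$ by Step~1. The positive solution persists for nearby $\tau$, so $T$ is open in $[0,1]$.

As $[0,1]$ is connected, $T$ is not closed. Choose $\tau_k\in T$ with $\tau_k\to\tau^*\notin T$. The corresponding solutions $u^{(k)}$ have no bounded subsequence, since a limit would solve \eqref{eq:cone} at $\tau^*$. Divide \eqref{eq:cone} by $u^{(k)}_1+u^{(k)}_2$ and pass to a subsequence. We obtain
\begin{equation}\label{eq:fast}
L_{\tau^*}(\bb)=0,\qquad \bb=\theta_1\ba_{j,1}+\theta_2\ba_{j,2},\qquad\theta_1,\theta_2\ge0,\quad\theta_1+\theta_2=1.
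\end{equation}

\emph{Step 4: proof of (b).}
We use induction on $m$. For $m=1$ there are no non-real eigenvalues. The P-property gives $b_j>0$. Let $A'$ have rows and groups indexed by $[m]\setminus\{j\}$, and columns
\[
\ba_{l,r}-\frac{(\ba_{l,r})_j}{b_j}\,\bb\qquad(l\ne j),
\]
with the $j$-th entry deleted. Given nonzero gains $v$ for $A'$, extend them to gains $\tilde v$ for $A$ by using $\theta_1,\theta_2$ in group $j$. Then
\begin{equation}\label{eq:schur}
A'_v=A_{\tilde v}/A_{\tilde v}[\{j\}].
\end{equation}
By Lemma~\ref{lem:basic}, the right side is a Schur complement of a P-matrix, and hence a P-matrix. So $A'$ has the P-property.

Let $w'$ be the restriction of $w$ to the groups other than $j$. Pivoting on $b_j$ gives
\[
L_{\tau^*}(\bb)=b_j\det\big(A'(\tau^*w')-\lambda I\big).
\]
By \eqref{eq:fast} and induction, $\lambda$ is an eigenvalue of a reduced matrix $A'_v/A'_v[F']$. Successive Schur complements combine by the quotient formula \cite{CH}, so \eqref{eq:schur} shows that this matrix equals $A_{\tilde v}/A_{\tilde v}[F'\cup\{j\}]$. This is a reduced matrix of $A$. \qed

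\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The construction has one loop that produces a phase lag and two that produce phase leads. They are joined by a chain that transmits the lag only when all its columns are active.

Put $q=m-3\ge1$, and index the rows and groups by $0,1,\dots,q,u,v$. Let $0<\eta<1$ and $c=1-\eta$. Define
\begin{align*}
\bff_j&=\be_j-\be_{j+1}\quad(0\le j<q),&\bff_q&=\be_q-c\be_u-c\be_v,\\
\bff_u&=\be_u-\be_q,&\bff_v&=\be_v-\be_q+c\be_u,\\
\bb_1&=\eta\be_1+c\be_0,&\bb_j&=\be_j-c\be_{j-1}\quad(2\le j\le q).
\end{align*}
Each group $j$ of $A$ contains $\bff_j$, with gain $\alpha_j$. For $1\le j\le q$ it also contains $\bb_j$, with gain $\beta_j$. There are $2m-3$ columns. Up to the order and scaling of columns, Example~\ref{ex:four} is the case $q=1$, $\eta=1/16$.

Let $Q=\{s\in\mathbb{C}:\re s\ge0,\ \im s\ge0\}$. Call a pair $(w,s)$, with $w\ge0$ and $s\in Q^m$, \emph{nondegenerate} if $s_j\ne0$ for each $j\notin J(w)$.

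\emph{Step 1: a scalar equation.}
For $\re y\ge0$, put $\phi(y,\alpha)=1-c\alpha/(y+\alpha)$ if $\alpha>0$, and $\phi(y,0)=1$. Then
\begin{equation}\label{eq:phi}
\re\phi(y,\alpha)\ge\eta,\qquad\text{and}\qquad\im\phi(y,\alpha)\ge0\ \text{ if }\ \im y\ge0.
\end{equation}
For a nondegenerate pair, define $g_u=\phi(s_u,\alpha_u)$, $g_v=\phi(s_v,\alpha_v)$, and
\[
h_1=\eta+\frac{c\alpha_0}{s_0+\alpha_0},\qquad y_j=s_j+\beta_jh_j\ \ (1\le j\le q),\qquad h_{j+1}=\phi(y_j,\alpha_j)\ \ (1\le j<q).
\]
By induction, $\re h_j\ge\eta$ and $\re y_j\ge0$. Nondegeneracy then gives $y_j+\alpha_j\ne0$ for $1\le j\le q$, and $s_j+\alpha_j\ne0$ for $j\in\{0,u,v\}$.

Consider the system $x^T(A(w)+\diag s)=0$. Its equations $0,\dots,q-1$ give successively
\[
(s_0+\alpha_0)x_0=\alpha_0x_1,\qquad(y_j+\alpha_j)x_j=\alpha_jx_{j+1}\quad(1\le j<q),
\]
together with $x^T\bb_j=h_jx_j$ for $1\le j\le q$. Equations $u$ and $v$ are
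\[
(s_u+\alpha_u)x_u=\alpha_ux_q,\qquad(s_v+\alpha_v)x_v=\alpha_v(x_q-cx_u),
\]
and they give $x^T\bff_q=g_ug_vx_q$. These equations determine $x$ from an arbitrary value of $x_q$. By the remaining equation, $A(w)+\diag s$ is singular if and only if
\begin{equation}\label{eq:scalar}
y_q+\alpha_qg_ug_v=0.
\end{equation}

\emph{Step 2: every smaller configuration is D-stable.}
We claim that \eqref{eq:scalar} fails for every nondegenerate pair in which at least one gain is zero.

If $\alpha_q=0$, its left side is $y_q=y_q+\alpha_q\ne0$. If $\alpha_q>0$ and $\alpha_u\alpha_v=0$, one of $g_u,g_v$ equals $1$, and the left side has positive real part.

In the remaining case, $\alpha_q>0$, and $\alpha_{j-1}=0$ or $\beta_j=0$ for some $1\le j\le q$. Then $\beta_jh_j$ is real and nonnegative, so $y_j\in Q$. By \eqref{eq:phi}, this propagates to $y_q\in Q$. Also by \eqref{eq:phi}, $g_u$ and $g_v$ are nonzero with arguments in $[0,\pi/2)$. Thus $\alpha_qg_ug_v$ is nonzero with argument in $[0,\pi)$, and it cannot equal $-y_q$. This proves the claim.

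Now let $w\ne0$ have a zero entry, and suppose that $A_w$ is not stable. By conjugation, it has an eigenvalue $-\sigma$ with $\sigma\in Q$. Put $s_j=\sigma$ on $J(w)$ and $s_j=1$ elsewhere. The pair is nondegenerate and $A(w)+\diag s$ is singular, contrary to the claim. Hence every configuration with fewer than $2m-3$ columns is D-stable.

\emph{Step 3: $A$ is not D-stable for small $\eta$.}
Take all $\alpha_j=1$ and $s_j=\ii d_j$ with $d_j>0$. We first evaluate the recursion at $\eta=0$, where $\phi(y,1)=y/(1+y)$.

With $d_0=2$, the number $h_1=1/(1+2\ii)$ has argument in $(-\pi/2,-\pi/3)$. Suppose that $h_j$ has argument in this interval and $j<q$. For $\beta_j=t$ and $d_j=t^2$, we have $h_{j+1}/t\to h_j$ as $t\downarrow0$. Fixing a small $t$ at each step, we obtain $\arg h_q\in(-\pi/2,-\pi/3)$.

Take $d_u=d_v=\tan(\pi/12)$. Then $\arg(g_ug_v)=5\pi/6$, so $-g_ug_v$ has argument $-\pi/6$. It lies in the interior of the cone spanned by the $\mathbb{R}$-independent numbers $h_q$ and $\ii$. With the chosen parameters fixed, this remains true for small $\eta>0$. For such an $\eta$ there are $\beta_q,d_q>0$ with $\ii d_q+\beta_qh_q=-g_ug_v$, which is \eqref{eq:scalar}. Therefore $A(w)\diag(d_j)^{-1}$ has the eigenvalue $-\ii$, and $A$ is not D-stable.

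\emph{Step 4: both properties survive perturbation.}
Since $m<2m-3$, Step~2 shows that the squared matrices are totally stable. By Step~3 and Lemma~\ref{lem:red}(a), some $A(w)$ has an eigenvalue with strictly negative real part. This persists for all matrices near $A$.

By positive column scaling, the nonsingularity of $A(w)+\diag s$ used in Step~2 only needs to be checked when $|s_j|+\sum_rw_{j,r}=1$ for all $j$. The pairs with this normalization and at least one zero gain form a compact set, on which the determinant does not vanish. It therefore does not vanish there for any matrix near $A$. The last paragraph of Step~2 applies to all these matrices. \qed

\end{document}
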